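\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\head}[1]{\par\medskip\noindent #1}
\newcommand{\done}{\hfill$\Box$\par}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf On distribution-free bounds and optimal rates for regression and classification with nonignorably missing responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of a regression function when the response may be missing not at random and some of the predictors do not enter the selection probability. Our first estimator satisfies an exponential bound of the form $e^{-cn}$ in every $L_p$ norm whenever the regression function is identified. No smoothness, design density or follow-up sample is needed, and the selection probability may be fully nonparametric. The exponent is governed by a modulus of continuity, and a lower bound at each distribution shows that its order is correct. Under H\"older smoothness $\beta>d/4$, a second estimator attains the minimax rate for every concave modulus and every polynomial entropy bound on the selection model. This determines when the complete-data rate survives and how much is lost otherwise. In classification, the resulting rule attains the complete-data rate under a margin condition. These results correct and strengthen the main theorem of Mojirsheibani, Pouliot and Shakhbandaryan (2022).
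\end{abstract}

\noindent{\bf MSC2020 subject classifications:} Primary 62G08; secondary 62G20, 62D10

\head{\bf Keywords and phrases:} Regression, nonignorable nonresponse, instrument, exponential bound, minimax rate, classification.

\section{Introduction}

When the chance of recording a response depends on its value, the data are not missing at random (NMAR) and the complete cases give a biased picture. This paper asks how much of the classical theory of nonparametric regression remains true for such data.

Let $(X,Y)\in\mathbb R^d\times[-L,L]$, let $\mu$ be the law of $X$, and let $m(x)=E[Y|X=x]$. Two complete-data results serve as benchmarks. Devroye and Krzy\.zak (1989) proved that the $L_1(\mu)$ error of the kernel estimator exceeds a given level with probability at most $e^{-cn}$, for every distribution and all large $n$. Stone (1982) proved that the best $L_2$ rate for a $\beta$-smooth $m$ is
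\[
\tau_n=n^{-\beta/(2\beta+d)}.
\]

Now let $\Delta=1$ if $Y$ is recorded and $\Delta=0$ otherwise. Kim and Yu (2011) modeled the odds of nonresponse as $\exp\{g(x)+\gamma y\}$ with $g$ unspecified, and obtained $\gamma$ from external data. Shao and Wang (2016) and Uehara and Kim (2018) replaced the external data by an instrument: they write $X=(Z,V)$ and assume that $g$ depends on $Z$ alone. Mojirsheibani, Pouliot and Shakhbandaryan (2022), hereafter MPS, considered the odds $e^{g(z)}\varphi(y)$ with $\varphi$ in a totally bounded class $\F$. They select $\varphi$ from an $\varepsilon_n$-cover $\F_{\varepsilon_n}$. Under density and differentiability assumptions, their Theorem 2 states a bound for a kernel estimator with bandwidth $h$. For an even data split and $t\le1$, it has the form
\begin{equation}\label{mps}
P\Big\{\int|\wh m-m|^2d\mu>t\Big\}\le Cn\,|\F_{\varepsilon_n}|\,e^{-cnh^dt^2}.
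\end{equation}
They deduce a mean squared error of order $\{\log(n\vee|\F_{\varepsilon_n}|)/(nh^d)\}^{1/2}$. At the usual bandwidth this is at best $\tau_n\sqrt{\log n}$, rather than $\tau_n^2$. Moreover, (\ref{mps}) cannot hold without an additional identification condition; see Remark \ref{rem1}. All references to MPS are to the arXiv version.

Later work in this line, such as Mojirsheibani (2025), uses a follow-up sample of nonrespondents. Without follow-up data, the closest results are those of Breunig, Mammen and Simoni (2018), who build on d'Haultf\oe uille (2010). They take selection to be independent of the covariates given the outcome, and give conditions under which a sieve estimator attains the complete-data rate. Breunig and Haan (2021) treat missing covariates in a similar way. Li, Miao and Tchetgen Tchetgen (2023) estimate a mean without identifying the selection probability, and B\"ucker (2026) studies weak instruments in a parametric selection model. For $m$ in the instrument model, we know of no valid distribution-free bound, and of no minimax lower bound beyond Stone's.

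We make three contributions. (i) We prove an analogue of the Devroye--Krzy\.zak theorem for NMAR data. It replaces the right side of (\ref{mps}) by $e^{-cn}$ at every distribution for which $m$ is identified, and removes the density and smoothness assumptions. If $Y$ is discrete or has conditional densities, the product form of the odds and total boundedness can be removed too. (ii) For $\beta>d/4$ we find the minimax rate, with no logarithmic gap. It is the sum of $\tau_n$ and a term that measures the cost of the unknown mechanism. We give concrete models in which the second term is negligible for every $\beta>0$. (iii) We obtain classification rules that attain the complete-data rate of Audibert and Tsybakov (2007).

Subsection \ref{sub1} contains the distribution-free results and Subsection \ref{sub2} the rates. Section \ref{cls} deals with classification. The proofs are in Section \ref{prf}, and the examples are verified in the Appendix.

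\section{Main results}

\subsection{The first estimator and a distribution-free exponential bound}\label{sub1}

Let $X=(Z,V)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1,d_2\ge1$. The data $\mathbb D_n$ are $n$ independent copies of $(X,\Delta,\Delta Y)$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constants in the assumptions in force.

Let $\F$ be a known class of Borel functions $\varphi:\mathbb R^{d_1}\times[-L,L]\to[0,B]$. The model of MPS is the case in which these functions do not depend on $z$. Put
\[
q(x)=E[1-\Delta|X=x],\qquad \eta(x)=E[\Delta Y|X=x],
\]
\[
\psi_k(x;\varphi)=E[\Delta Y^{2-k}\varphi(Z,Y)|X=x],\qquad k=1,2.
\]

\head{\bf Assumption (A).} For some Borel function $g$ and some $\varphi^*\in\F$,
\[
P\{\Delta=1|X,Y\}=\pi(Z,Y),\qquad \pi(z,y)=\{1+e^{g(z)}\varphi^*(z,y)\}^{-1}.
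\]

\head{\bf Assumption (B).} There is a $\varrho_0>0$ such that $\psi_2(\cdot;\varphi)\ge\varrho_0$ $\mu$-a.e.\ for each $\varphi\in\F$.

\medskip\noindent
Both assumptions are also made by MPS. Define
\[
m_\varphi=\eta+q\,\frac{\psi_1(\cdot;\varphi)}{\psi_2(\cdot;\varphi)},\qquad
r_\varphi=\frac{q}{q+\psi_2(\cdot;\varphi)} .
\]
Since $1-\pi=e^g\varphi^*\pi$, we have $q=e^g\psi_2(\cdot;\varphi^*)$ and $E[(1-\Delta)Y|X]=e^g\psi_1(X;\varphi^*)$. Hence $m=m_{\varphi^*}$, which is the representation used by Kim and Yu (2011) and MPS. It also follows that $r_{\varphi^*}=e^g/(1+e^g)$ is a function of $z$ alone. This suggests the criterion and the modulus
\begin{equation}\label{mod}
D(\varphi)=\big\{E\Var(r_\varphi(X)|Z)\big\}^{1/2},\qquad
\omega(s)=\sup\{\|m_\varphi-m\|:\varphi\in\F,\ D(\varphi)\le s\}.
\end{equation}
Such moduli are used by Donoho and Liu (1991) and, for conditional moment models, by Chen and Pouzo (2012). Ours measures the error in $m$, so it can be small even when $\varphi^*$ is not identified.

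We call $m$ {\it identified} if it is the regression function of every law that satisfies (A) and gives $(X,\Delta,\Delta Y)$ the same distribution. Identification is plainly necessary for consistent estimation.

\begin{rem}\label{rem1}\rm
The assumptions of MPS do not imply identification. Let $X$ be uniform on $[0,1]^d$ and independent of $(Y,\Delta)$, let $Y\in\{0,1\}$, and let $\F=\{1,3^y\}$. Consider the two laws given by
\[
(m,e^g,\varphi^*)=(1/2,\,1,\,1)\qquad\mbox{and}\qquad (m,e^g,\varphi^*)=(5/8,\,1/2,\,3^y).
\]
Both satisfy the assumptions of MPS, and under both $P\{\Delta=1,Y=y\}=1/4$ for $y=0,1$. No estimator is consistent under both, so their Theorem 2 is false as stated. Its proof uses $E[\Delta|X,Y]=\pi_\varphi(Z,Y)$ for every candidate $\varphi$, whereas this holds only at the true one. For this reason we do not use their weighted least squares criterion.
\end{rem}

Take finite Borel partitions $\mathcal A_1$ of $\mathbb R^{d_1}$ and $\mathcal A_2$ of $\mathbb R^{d_2}$, and let $K$ be the number of cells in their product $\mathcal A$. Take also a finite set $\G\subset\F$. Let $\mathcal S$ be the set of $[0,1]$-valued functions of $z$ that are constant on the cells of $\mathcal A_1$. We put $0/0=0$ and write $[\,\cdot\,]_L$ for truncation to $[-L,L]$.

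\head{\it Step 1.} Estimate $q$, $\eta$ and $\psi_k(\cdot;\varphi)$, $\varphi\in\G$, by sample averages within the cells of $\mathcal A$. Put $\wh r_\varphi=\wh q/\{\wh q+\wh\psi_2(\cdot;\varphi)\}$.

\head{\it Step 2.} Let $\wh\varphi$ minimize $\wh D(\varphi)=\min_{f\in\mathcal S}\big\{n^{-1}\sum_i(\wh r_\varphi(X_i)-f(Z_i))^2\big\}^{1/2}$ over $\G$, and put
\begin{equation}\label{est}
\wh m=\Big[\wh\eta+\wh q\,\big[\wh\psi_1(\cdot;\wh\varphi)/\wh\psi_2(\cdot;\wh\varphi)\big]_L\Big]_L .
\end{equation}

Let $\Pi$ and $\Pi_1$ denote conditional expectation given the cell of $X$ in $\mathcal A$ and given the cell of $Z$ in $\mathcal A_1$. The approximation error of the procedure is
\[
e_0=\max_f\|f-\Pi f\|+\|r_{\varphi^*}-\Pi_1r_{\varphi^*}\|+\min_{\varphi\in\G}\{E(\varphi-\varphi^*)^2(Z,Y)\}^{1/2},
\]
where $f$ runs over the functions estimated in Step 1.

\begin{thm}\label{T1}
There is a constant $C=C(L,B,\varrho_0)$ such that, for every distribution satisfying (A) and (B), every $n$, and every $s\ge C\big\{e_0+\sqrt{(K+\log|\G|)/n}\big\}$,
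\begin{equation}\label{exp}
P\big\{\|\wh m-m\|>s+\omega(s)\big\}\le e^{-ns^2/C^2}.
\end{equation}
\end{thm}

The next result shows that the term $\omega(s)$ is unavoidable at each distribution.

\begin{thm}\label{T2}
Let $P$ satisfy (A) and (B).

(i) The function $m$ is identified if and only if $\omega(0)=0$.

(ii) Suppose that $q\ge q_0>0$, and let $s>0$. There is a law $P'$ with the same $\mu$, satisfying (A) and (B) with $\varrho_0^2/(\varrho_0+B)$ in place of $\varrho_0$, such that for every $n$ and every estimator $\bar m$,
\[
\max_{R\in\{P,P'\}}R\big\{\|\bar m-m_R\|\ge\omega(s)/4-Cs\big\}\ge\tfrac14e^{-Cns^2}.
\]
Here $m_R$ is the regression function under $R$, and $C=C(L,B,\varrho_0,q_0)$.
\end{thm}

The two theorems match up to constants whenever $\omega(s)$ exceeds a fixed multiple of $s$. Otherwise (\ref{exp}) has the same order as Hoeffding's bound for a single mean.

For the asymptotic form of Theorem \ref{T1}, let the level-$k$ partition of $\mathbb R^{d_i}$ consist of the dyadic cubes of side $2^{-k}$ in $[-k,k)^{d_i}$ and the complement of that set. We use level $k_n\to\infty$, with $K=o(n)$, in either of two settings.

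\head{\bf (a)} $\F$ is compact in the supremum norm, and $\G$ is an $\varepsilon_n$-cover with $\varepsilon_n\to0$ and $\log|\G|=o(n)$. This covers the classes of MPS, since taking the closure of $\F$ preserves (A) and (B).

\head{\bf (b)} $\F$ consists of {\it all} Borel functions of $(z,y)$ with values in $[b,B]$, where $b>0$. The laws of $Y$ given $X=x$ are dominated by one $\sigma$-finite measure, which need not be known. The set $\G$ consists of the functions with values in $\{b+(B-b)i2^{-j}:0\le i\le2^j\}$ that are constant on each product of a level-$j$ cell in $z$ with one of $2^j$ equal subintervals of $[-L,L]$. Here $j=j_n\le k_n$ tends to infinity so slowly that $\log|\G|=o(n)$.

\begin{cor}\label{C1}
Assume (A) and (B). In setting (a) or (b), the bound (\ref{exp}) holds for every $s>0$ and all large $n$, and $\limsup_n\|\wh m-m\|\le\omega(0)$ almost surely. If $m$ is identified, then for all $t>0$ and $1\le p<\infty$ there is a $c>0$, depending on $t$, $p$ and the distribution, such that
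\[
P\Big\{\int|\wh m-m|^pd\mu>t\Big\}\le e^{-cn}\qquad\mbox{for all large }n.
\]
\end{cor}

Here $\mu$ is arbitrary, the instrument may be discrete, and $g$ and $m$ are merely measurable. If $\omega(s)\le Cs$, as in Example 1 below, the probability in (\ref{mps}) is eventually at most $e^{-cnt}$, with $c$ free of $t$.

\subsection{A cross-product type estimator and its optimality}\label{sub2}

The criterion $\wh D$ is only as accurate as the regression estimates inside it. With optimal smoothing, the argument behind Theorem \ref{T1} would therefore lead to an error of order $\omega(\tau_n)$. Our second estimator does better.

Let $\|\cdot\|_\beta$ be the H\"older norm of order $\beta>0$ on $[0,1]^d$, based on derivatives of order less than $\beta$. Let $\F_\varepsilon\subset\F$ be a smallest $\varepsilon$-cover in the supremum norm, and put $H(\varepsilon)=\log|\F_\varepsilon|$.

\head{\bf Assumption (C).} $X$ takes values in $[0,1]^d$ and has a density between $1/M$ and $M$ there. The functions $q$, $\eta$ and $\psi_k(\cdot;\varphi)$, $\varphi\in\F$, have $\|\cdot\|_\beta\le M$.

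\head{\bf Assumption (D).} For some $\rho>0$, we have $H(\varepsilon)\le M\varepsilon^{-\rho}$ for $0<\varepsilon\le1$.

\head{\bf Assumption (E).} $\omega\le M\Omega$, where $\Omega:[0,\infty)\to[0,1]$ is concave and nondecreasing, with $\Omega(0)=0$ and $\Omega(1)=1$.

\medskip\noindent
Assumption (E) allows power moduli, logarithmic moduli, and weak instruments, for which $\Omega(s)=1\wedge(s/\kappa)$ with $\kappa$ small. Neither the estimator nor our constants depend on $\Omega$. Put
\begin{equation}\label{lam}
\nu=d/\beta,\qquad \lambda^*=\max\{2+\nu/2,\ \ 2+(\rho\wedge\nu),\ \ \rho\}.
\end{equation}
Fix $\lambda\ge\lambda^*$ with $\lambda>\nu$, and let $\delta_n=n^{-1/\lambda}$. The choice $\lambda=\lambda^*$ is allowed whenever $\beta>d/4$.

For functions on $[0,1]^d$ define
\[
(f_1\times f_2)(z,v,v')=f_1(z,v)f_2(z,v')-f_1(z,v')f_2(z,v).
\]
Then $q\times\psi_2(\cdot;\varphi^*)=0$, an equation in which $g$ no longer appears. Split the data into five blocks of size $\ell=\lfloor n/5\rfloor$. A {\it fit at scale $h$}, where $1/h$ is an integer, means a least squares polynomial of degree $\lceil\beta\rceil-1$ on each cube of the grid of side $h$. We take the fit to be zero on a cube where it is not unique.

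\head{\it Step 1.} At scale $h=1/\lceil\delta_n^{-1/\beta}\rceil$, fit $q$ separately from blocks 1 and 3, and fit $\psi_2(\cdot;\varphi)$ separately from blocks 2 and 4. With superscripts denoting blocks, put
\[
\wh T(\varphi)=\int_{[0,1]^{d+d_2}}\big\{\wh q^{(1)}\times\wh\psi_2^{(2)}(\cdot;\varphi)\big\}\big\{\wh q^{(3)}\times\wh\psi_2^{(4)}(\cdot;\varphi)\big\}\,dz\,dv\,dv'.
\]
Let $\wt\varphi=\argmin_{\varphi\in\F_\varepsilon}\wh T(\varphi)$, where $\varepsilon$ is the power of $1/2$ in $(\delta_n/2,\delta_n]$.

\head{\it Step 2.} From block 5, fit $q$, $\eta$ and $\psi_k(\cdot;\wt\varphi)$ at scale $1/\lceil n^{1/(2\beta+d)}\rceil$. Combine these fits as in (\ref{est}), and call the result $\wt m$.

\medskip
Removing the diagonal terms from a quadratic statistic is a classical device; see Bickel and Ritov (1988) and, for testing in instrumental variable models, Breunig and Chen (2020). Canonne et al.\ (2018) use a quartic statistic of related form to test conditional independence. Here the quartic form allows us to select $\varphi$ without estimating $g$.

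\begin{thm}\label{T3}
Under (A)--(D), for all $n\ge5$ and $u\ge1$, with probability at least $1-Ce^{-u}-Ce^{-n^c}$,
\[
D(\wt\varphi)\le C\sqrt u\,\delta_n\qquad\mbox{and}\qquad
\|\wt m-m\|\le C\sqrt u\,\tau_n+\omega(C\sqrt u\,\delta_n).
\]
If (E) also holds, then $E|\wt m(X)-m(X)|^p\le C\{\tau_n^2+\Omega^2(\delta_n)\}$ for each $p\ge2$. The constants may also depend on $\lambda$ and $p$.
\end{thm}

Let $R_n=\inf_{\bar m}\sup_PE\|\bar m-m\|^2$, where the infimum is over all estimators and the supremum is over all laws satisfying (A), (B), (C) and (E).

\begin{thm}\label{T4}
Let $L=1$. The following statements hold for $M$ large enough, $\varrho_0$ small enough and all large $n$. These thresholds and the constant $c$ depend only on $\F$, $\beta$ and $d$.

(i) Let $\F$ be any class of functions of $y$ alone with values in $[b,B]$, $b>0$, that contains even functions $\varphi_0,\varphi_1$ with $\varphi_0(0)/\varphi_0(1)\ne\varphi_1(0)/\varphi_1(1)$. Then, for every $\Omega$,
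\[
R_n\ge c\big\{\tau_n^2+\Omega^2\big(n^{-2\beta/(4\beta+d)}\big)\big\}.
\]

(ii) For every $\rho>0$ there is such a class that satisfies (D) and for which, for every $\Omega$,
\[
R_n\ge c\big\{\tau_n^2+\Omega^2\big(n^{-1/\lambda^*}\big)\big\}.
\]
\end{thm}

Theorems \ref{T3} and \ref{T4} combine as follows.

\begin{cor}\label{C2}
In the setting of Theorem \ref{T4}, suppose that $\beta>d/4$, or more generally that $\lambda^*>\nu$. Then
\[
R_n\asymp n^{-2\beta/(2\beta+d)}+\Omega^2\big(n^{-1/\lambda^*}\big)
\]
for every class in part (i) that satisfies (D) with $\rho\le d/(2\beta)$, and for the class in part (ii) whatever the value of $\rho$. In the first case, if $\Omega(s)=1\wedge s^\theta$ with $0<\theta\le1$, the complete-data rate is attainable if and only if
\[
\theta\ge\frac{4\beta+d}{4\beta+2d}.
\]
\end{cor}

\begin{rem}\rm
The first case includes the functions $\exp\{\gamma_1y+\gamma_2y^2\}$ with $|\gamma_i|\le\Gamma$, and the functions $e^f$ with $f$ in a H\"older ball of order at least $2\beta/d$. The rate does not depend on how $d$ splits into $d_1$ and $d_2$. In the first case with $d_1>d_2$, the accuracy $n^{-1/\lambda^*}$ is finer than Stone's rate for a $\beta$-smooth function of $z$, such as $e^g$. This is why it matters that $g$ is eliminated rather than estimated.
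\end{rem}

\begin{rem}\rm
If $\lambda^*\le\nu$, which forces $\beta\le d/4$, both theorems remain valid. They still match when $\Omega(\delta_n)=O(\tau_n)$, but we do not determine the minimax rate in general. The estimator $\wt m$ uses $\beta$ and $\rho$. Like the estimator of MPS, it searches a cover, and we make no claim about its computational cost.
\end{rem}

\head{\bf Example 1.} Let $\F=\{e^{\gamma y}:|\gamma|\le\Gamma\}$. Suppose that, for all $z,v,v'$, the laws of $Y$ given $X=(z,v)$ and given $X=(z,v')$ are comparable in the likelihood ratio order. This is automatic for binary $Y$. Put $\kappa^2=E[e^{2g(Z)}\Var(m(X)|Z)]$, which is positive unless $m(X)$ is a function of $Z$. Under (A) and (B),
\begin{equation}\label{ex1}
|m_\varphi-m|\le CD(\varphi)/\kappa\qquad\mu\mbox{-a.e., for all }\varphi\in\F.
\end{equation}
Assumption (D) holds for every $\rho>0$, so we may take $\lambda<2+\nu$. Under (C), the mean squared error of $\wt m$ is then $O(\tau_n^2)$ for every $\beta>0$. This remains true if $\kappa$ tends to zero at the polynomial rate $\delta_n/\tau_n$.

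\head{\bf Example 2.} Let $\F$ be any class with values in $[b,B]$, $b>0$, and let $g\ge-M$. Suppose that the law of $Y$ given $X=x$ is proportional to $e^{\vartheta(x)y}F_z(dy)$, with $\vartheta$ and $F_z$ unknown. Suppose also that, given $Z=z$, the variable $\vartheta(X)$ is supported on an interval and has a density between $1/M$ and $M$ there. Under (A) and (B),
\begin{equation}\label{ex2}
\omega(s)\le C_\theta s^\theta\qquad\mbox{for every }0<\theta<1.
\end{equation}
Recovering $\varphi^*$ here amounts to inverting a Laplace transform. Nevertheless, under (C) and (D) with $\rho<d/\beta$, we may take $\lambda<2+\nu$ and $\theta=\lambda/(2+\nu)$. The mean squared error of $\wt m$ is then $O(\tau_n^2)$ for every $\beta>0$, with no logarithmic loss.

\section{Applications to classification with missing labels}\label{cls}

Let $Y\in\{0,1\}$. An estimator $\bar m$ gives the rule that predicts $1$ when $\bar m(x)>1/2$. The amount by which its conditional error probability exceeds the Bayes error is
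\begin{equation}\label{exc}
\mathcal E(\bar m)=\int|2m-1|\;\big|I\{\bar m>1/2\}-I\{m>1/2\}\big|\,d\mu\le2\|\bar m-m\|;
\end{equation}
see Devroye, Gy\"orfi and Lugosi (1996, Theorem 2.2). Every positive function on $\{0,1\}$ is a multiple of some $e^{\gamma y}$, so we work with the class of Example 1.

\head{\bf Assumption (F).} {\it [Margin condition.]} For some $\alpha>0$ and all $t>0$, we have $P\{0<|m(X)-1/2|\le t\}\le Mt^\alpha$.

\begin{thm}\label{T5}
Let $\F$ and $\kappa>0$ be as in Example 1, and assume (A) and (B).

(i) In setting (a), $P\{\mathcal E(\wh m)>t\}\le e^{-cn\kappa^2t^2}$ for every $t>0$ and all large $n$.

(ii) If (C) and (F) also hold, then $E\,\mathcal E(\wt m)\le C(\tau_n+\delta_n/\kappa)^{1+\alpha}$. In particular, whenever $\kappa\ge\delta_n/\tau_n$,
\[
E\,\mathcal E(\wt m)\le Cn^{-\beta(1+\alpha)/(2\beta+d)}.
\]
\end{thm}

With $\lambda<2+\nu$, the last condition holds eventually for any fixed $\kappa>0$. The rate is the one that Audibert and Tsybakov (2007) obtained with all labels observed. For comparison, at the usual bandwidth Theorem 6 of MPS states the rate $\tau_n^{(1+\alpha)/(2+\alpha)}$, up to logarithms, in place of $\tau_n^{1+\alpha}$.

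\section{Proofs of the main results}\label{prf}

Four lemmas come first. For a probability kernel $Q_x$ on $[-L,L]$, we write $Qf(x)=\int f(z,y)Q_x(dy)$.

\begin{lem}\label{L1}
Given $\mu$, a kernel $Q$, a function $a(z)>0$ and $\varphi\in\F$, put $p=1/(1+aQ\varphi)$. There is a law $P[Q,a,\varphi]$ satisfying (A) with $e^g=a$ and $\varphi^*=\varphi$, under which $P\{\Delta=1,Y\in dy|X=x\}=p(x)Q_x(dy)$. Every law satisfying (A) has this form.
\end{lem}

\head{PROOF OF LEMMA \ref{L1}.} The measure $p(1+a\varphi)Q_x(dy)$ has total mass one. Take it as the law of $Y$ given $X=x$, and take $\pi=1/(1+a\varphi)$. For the converse, let $Q_x$ be the law of $Y$ given $X=x$ and $\Delta=1$. \done

\begin{lem}\label{L2}
Let $0\le\varphi\le B$, and fix $x$ with $\psi_2(x;\varphi)\ge\varrho_0$. Let $q',\eta',\psi_1',\psi_2'$ be real numbers, and let $S$ be the sum of their distances from $q(x),\eta(x),\psi_1(x;\varphi),\psi_2(x;\varphi)$. Then
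\[
\big|\big[\eta'+q'[\psi_1'/\psi_2']_L\big]_L-m_\varphi(x)\big|\le CS.
\]
If $q',\psi_2'\ge0$, then also $|q'/(q'+\psi_2')-r_\varphi(x)|\le CS$. In particular, if $\varphi'$ satisfies the same conditions as $\varphi$, then
\begin{equation}\label{lip}
|m_{\varphi'}-m_\varphi|(x)+|r_{\varphi'}-r_\varphi|(x)\le C\,E\big[|\varphi'-\varphi|(Z,Y)\,\big|\,X=x\big].
\end{equation}
\end{lem}

\head{PROOF OF LEMMA \ref{L2}.} Truncation is 1-Lipschitz and leaves $\psi_1/\psi_2$ and $m_\varphi$ unchanged. If $S\le\varrho_0/2$, all the numbers are bounded and all denominators are at least $\varrho_0/2$, so the mean value theorem applies. If $S>\varrho_0/2$, it suffices to note that the two errors are at most $2L$ and $1$. \done

\begin{lem}\label{L3}
Let $W$ be a function of one observation, with $|W|\le1$ and $w=E[W|X]$. Let $\wh w$ be its average within the cells of $\mathcal A$. Let $\mu_n$ be the empirical law of the $X_i$, and put $\mathsf h^2=\sum_{A\in\mathcal A}(\sqrt{\mu_n(A)}-\sqrt{\mu(A)})^2$. With probability at least $1-2e^{-u}$,
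\[
\mathsf h+\|\wh w-\Pi w\|\le C\sqrt{(K+u)/n}.
\]
\end{lem}

\head{PROOF OF LEMMA \ref{L3}.} Let $\mathrm{KL}$ be the relative entropy of $(\mu_n(A))$ with respect to $(\mu(A))$, so that $\mathsf h^2\le\mathrm{KL}$. Agrawal (2020) proved that $Ee^{t\,\mathrm{KL}}\le(1-t/n)^{-(K-1)}$ for $0\le t<n$. Taking $t=n/2$ gives $P\{n\mathsf h^2>2(K+u)\}\le e^{-u}$.

Now condition on the cells to which the observations belong, and let $N_A$ be the cell counts. The variables $S_A=\sqrt{N_A}\,(\wh w-\Pi w)|_A$ are independent. By Hoeffding's lemma they are sub-Gaussian with variance factor one, so $Ee^{S_A^2/4}\le\sqrt2$. Writing $\|\cdot\|_n$ for the norm of $L_2(\mu_n)$, we get $P\{n\|\wh w-\Pi w\|_n^2>4(K+u)\}\le e^{-u}$. Finally, for every $f$ that is constant on cells, the triangle inequality in $\mathbb R^K$ gives
\begin{equation}\label{norms}
\big|\,\|f\|_n-\|f\|\,\big|\le\mathsf h\,\|f\|_\infty .
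\end{equation}
Apply this to $f=\wh w-\Pi w$. \done

\medskip
Below, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on a unit cube.

\begin{lem}\label{L4}
Assume the density condition in (C). Consider fits at scale $h$ from one block, and put $K=h^{-d}$. There is an event, determined by the $X_i$ and of probability at least $1-CKe^{-cn/K}$, on which the following holds conditionally on the $X_i$. Let $W$ and $w$ be as in Lemma \ref{L3}. Write the fit of the $W_i$ as $\bar w+\xi$, where $\bar w$ is the fit of the $w(X_i)$. Then $\bar w$ and $\xi$ are linear in $W$, and:

(i) $\|\bar w\|_\infty+\|\xi\|_\infty\le C$ and $\|\bar w-w\|_\infty\le Ch^\beta\|w\|_\beta$.

(ii) For each fixed $f\in L_2$, $x\in[0,1]^d$ and $u>0$, each of the following holds with probability at least $1-2e^{-u}$:
\[
|\langle f,\xi\rangle|\le C\|f\|_2\sqrt{u/n},\qquad \|\xi\|_2\le C\sqrt{(K+u)/n},\qquad |\xi(x)|\le C\sqrt{Ku/n}.
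\]
\end{lem}

\head{PROOF OF LEMMA \ref{L4}.} For a grid cube $A$, let the vector $e_A$ list an $L_2$-orthonormal basis of the polynomials used on $A$, extended by zero and starting with $\sqrt K\,I_A$. Then $|e_A|\le C\sqrt K$. Put $G_A=\ell^{-1}\sum_ie_A(X_i)e_A(X_i)^T$. The eigenvalues of $EG_A$ lie in $[1/M,M]$, and each entry of a summand has size and variance at most $CK$. By Bernstein's inequality, with the stated probability all eigenvalues of all the $G_A$ lie in $[1/(2M),2M]$. We work on this event.

At $x\in A$, the fit has weights $\ell^{-1}e_A(x)^TG_A^{-1}e_A(X_i)$. Their absolute values sum to at most $CKN_A/\ell$, where $N_A$ is the number of points in $A$. This is bounded, because $KN_A/\ell$ is a diagonal entry of $G_A$. The fit reproduces polynomials, so Taylor's theorem completes the proof of (i).

With $f_A=\int fe_A$, we have $\langle f,\xi\rangle=\sum_ic_i\{W_i-w(X_i)\}$, where
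\[
\sum_ic_i^2=\ell^{-1}\sum_Af_A^TG_A^{-1}f_A\le2M\|f\|_2^2/\ell .
\]
Hoeffding's inequality gives the first bound in (ii). The function $\xi$ lies in a space of dimension at most $CK$, whose unit sphere has a $1/2$-net of size at most $5^{CK}$. A union bound over this net gives the second bound. The third is the first with $f=e_A(x)^Te_A$. \done

\head{PROOF OF THEOREM \ref{T1}.} For $u>0$ put $e_u=e_0+\sqrt{(K+\log|\G|+u)/n}$. Apply Lemma \ref{L3}, with $u+\log(8|\G|)$ in place of $u$, to each of the at most $4|\G|$ estimates in Step 1. With probability at least $1-e^{-u}$, we have $\mathsf h\le Ce_u$, and every estimate is within $Ce_u$ of its target in $L_2(\mu)$. On this event Lemma \ref{L2} gives
\[
\|\wh m-m_{\wh\varphi}\|\le Ce_u,\qquad \max_{\varphi\in\G}\|\wh r_\varphi-r_\varphi\|\le Ce_u.
\]
Put $D_1(\varphi)=\min_{f\in\mathcal S}\|r_\varphi-f\|$, so that $D\le D_1$. Applying (\ref{norms}) to $\wh r_\varphi-f$ shows that $|\wh D-D_1|\le Ce_u$ on $\G$. Let $\varphi^\circ\in\G$ attain the minimum in the definition of $e_0$. By (\ref{lip}), $D_1(\varphi^\circ)\le Ce_0$. Hence
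\[
D(\wh\varphi)\le\wh D(\wh\varphi)+Ce_u\le\wh D(\varphi^\circ)+Ce_u\le C'e_u.
\]
It follows that $\|\wh m-m\|\le C_1e_u+\omega(C_1e_u)$ for some $C_1=C_1(L,B,\varrho_0)$. Take $C=2C_1$ in the statement, and $u=ns^2/C^2$. Then $C_1e_u\le s$, which proves (\ref{exp}). \done

\head{PROOF OF THEOREM \ref{T2}.} Let $Q$ be the law of $Y$ given $X$ and $\Delta=1$, and let $p=1-q\ge\varrho_0/B$. For $\varphi\in\F$ we have $0<r_\varphi\le1/(1+\varrho_0)$, and
\[
p=\Big\{1+\frac{r_\varphi}{1-r_\varphi}\,Q\varphi\Big\}^{-1},\qquad m_\varphi=p\,Qy+(1-p)\frac{Q(y\varphi)}{Q\varphi}.
\]
Put $\bar r=E[r_\varphi(X)|Z]$ and $P'=P[Q,\bar r/(1-\bar r),\varphi]$. The response probability $p'$ under $P'$ is given by the first formula with $\bar r$ in place of $r_\varphi$. Its regression function is given by the second formula with $p'$ in place of $p$. Therefore
\begin{equation}\label{alt}
\|p'-p\|+\|m_{P'}-m_\varphi\|\le CD(\varphi).
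\end{equation}
Also $p'\ge\varrho_0/(\varrho_0+B)$, and $Q\varphi'\ge\varrho_0$ for each $\varphi'\in\F$. Thus $P'$ satisfies (B) with the stated constant.

{\it Part (i).} If $D(\varphi)=0$, then $P'$ gives the data the same law as $P$ and has regression function $m_\varphi$. So identification implies $\omega(0)=0$. Conversely, $D$ and $m_\varphi$ depend only on the law of the data. Any law that satisfies (A) with some $\varphi$ and has the same data law therefore has $D(\varphi)=0$ and regression function $m_\varphi$. This equals $m$ when $\omega(0)=0$.

{\it Part (ii).} Choose $\varphi$ with $D(\varphi)\le s$ and $\|m_\varphi-m\|\ge\omega(s)/2$. By (\ref{alt}), $\|m_{P'}-m\|\ge\omega(s)/2-Cs$. The two laws of one observation differ only in the law of $\Delta$ given $X$. Their relative entropy is thus at most $E[(p'-p)^2/(pq)]\le Cs^2$. Any test between two laws with relative entropy $k$ errs with probability at least $e^{-k}/4$ under one of them (Tsybakov 2009, Theorem 2.2). Apply this to the test that chooses the regression function nearer to $\bar m$. \done

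\head{PROOF OF COROLLARY \ref{C1}.} It suffices to show that $e_0\to0$ and that $\omega(s)\downarrow\omega(0)$ as $s\downarrow0$. The claims then follow from Theorem \ref{T1}, Theorem \ref{T2}(i), the Borel--Cantelli lemma and the bound $|\wh m-m|\le2L$.

The partitions are nested and generate the Borel sets. By martingale convergence, $\|f-\Pi f\|\to0$ for each fixed bounded $f$, and likewise $\|r_{\varphi^*}-\Pi_1r_{\varphi^*}\|\to0$.

{\it Setting (a).} The last term of $e_0$ is at most $\varepsilon_n$. The functions $\psi_k(\cdot;\varphi)$, $\varphi\in\F$, form a compact subset of $L_2(\mu)$, on which the contractions $\Pi$ converge uniformly. So $e_0\to0$. By (\ref{lip}), both $D(\varphi)$ and $\|m_\varphi-m\|$ are continuous on the compact set $\F$. This gives $\omega(0+)=\omega(0)$.

{\it Setting (b).} The last term of $e_0$ tends to zero by martingale convergence in $(z,y)$ and rounding. We may take the dominating measure to be a probability measure $F$. Let $f_y(x)$ be a jointly measurable $F$-density of $P\{\Delta=1,Y\in dy|X=x\}$. Members of $\G$ are constant in $z$ on each cell, so
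\[
\max_{\varphi\in\G}|\psi_k(\cdot;\varphi)-\Pi\psi_k(\cdot;\varphi)|\le C\int|f_y-\Pi f_y|\,F(dy).
\]
The right side is bounded. Its $\mu$-integral tends to zero by Fubini's theorem, $L_1$ martingale convergence and dominated convergence. Thus $e_0\to0$.

Let $\Phi$ be the set of $[b,B]$-valued functions of $y$, with the weak topology of $L_2(F)$. It is compact and metrizable, and $\psi_k(x;\phi)$ is continuous in $\phi\in\Phi$. Hence
\[
D_z(\phi)=\Var(r_\phi(X)|Z=z)^{1/2}\quad\mbox{and}\quad N_z(\phi)=E[(m_\phi-m)^2(X)|Z=z]
\]
are measurable in $z$ and continuous in $\phi$. For almost every $z$, the compact set $\{D_z=0\}$ contains $\varphi^*(z,\cdot)$. Under these conditions the measurable maximum theorem (Aliprantis and Border 2006, Corollary 18.8 and Theorem 18.19) gives a maximizer $\phi_z$ of $N_z$ over $\{D_z=0\}$ that is measurable in $z$. Since $L_2(F)$ is separable, it has a jointly Borel version $\bar\varphi\in\F$, and $D(\bar\varphi)=0$.

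Now let $D(\varphi_j)\to0$ with $\|m_{\varphi_j}-m\|\to\omega(0+)$. Along a subsequence, $D_z(\varphi_j(z,\cdot))\to0$ for almost every $z$. Compactness then gives $\limsup_jN_z(\varphi_j(z,\cdot))\le N_z(\phi_z)$. By the reverse Fatou lemma, $\omega(0+)\le\|m_{\bar\varphi}-m\|\le\omega(0)$. \done

\head{PROOF OF THEOREM \ref{T3}.} Write $\delta=\delta_n$ and $K=h^{-d}$. Then $h^\beta\le\delta$, $K\le C\delta^{-\nu}$ and $n\delta^2=\delta^{2-\lambda}\ge1$. Since $\lambda>\nu$, the events of Lemma \ref{L4} for the five blocks all hold with probability at least $1-Ce^{-n^c}$. We condition on design points for which they hold.

{\it The population criterion.} Put $T(\varphi)=\|q\times\psi_2(\cdot;\varphi)\|_2^2$. We have
\begin{equation}\label{cross}
r_\varphi(z,v)-r_\varphi(z,v')=\frac{(q\times\psi_2)(z,v,v')}{(q+\psi_2)(z,v)\,(q+\psi_2)(z,v')}.
\end{equation}
Let $V'$ be a conditionally independent copy of $V$ given $Z$. The mean square of (\ref{cross}) at $(Z,V,V')$ is $2D^2(\varphi)$, and this triple has density at most $M^3$. Hence $D^2\le CT$. Also, some $\varphi^\circ\in\F_\varepsilon$ is within $\varepsilon$ of $\varphi^*$, and then $T(\varphi^\circ)\le4\delta^2$.

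We shall show that, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{key}
|\wh T(\varphi)-T(\varphi)|\le\tfrac12T(\varphi)+Cu\delta^2\qquad\mbox{for all }\varphi\in\F_\varepsilon.
\end{equation}
Since $\wh T(\wt\varphi)\le\wh T(\varphi^\circ)$, this gives $T(\wt\varphi)\le Cu\delta^2$, and so the bound on $D(\wt\varphi)$.

{\it Expansion.} Put $\Lambda(f_1,f_2,f_3,f_4)=\langle f_1\times f_2,f_3\times f_4\rangle$. This is a signed sum of four integrals, each containing every $f_j$ once. By the Cauchy--Schwarz inequality, for any $i\ne j$,
\begin{equation}\label{multi}
|\Lambda(f_1,f_2,f_3,f_4)|\le4\|f_i\|_2\|f_j\|_2\prod_{k\ne i,j}\|f_k\|_\infty .
\end{equation}
Write the fit from block $j$ as $\bar f_j+\xi_j$, as in Lemma \ref{L4}. For $j=2,4$, both parts are linear in $\varphi$. Expanding gives $\wh T=T_0+T_1+T_2$, where the three parts collect the terms with no factor $\xi_j$, exactly one, and at least two. Lemma \ref{L4}(i) gives
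\begin{equation}\label{t0}
|T_0-T|\le C(\sqrt T\,\delta+\delta^2).
\end{equation}
It also gives $\|\bar f_1\times\bar f_2\|_2\vee\|\bar f_3\times\bar f_4\|_2\le\sqrt T+C\delta$. Each of the four terms of $T_1$ therefore has the form
\begin{equation}\label{t1}
\langle f,\xi_j\rangle,\qquad\mbox{with $f$ nonrandom and }\|f\|_2\le C(\sqrt T+\delta).
\end{equation}

{\it Increments.} Fix $\varphi,\varphi'\in\F\cup\{0\}$ and $t>0$. With probability at least $1-Ce^{-t}$,
\begin{align}
\|\xi_j(\varphi)-\xi_j(\varphi')\|_2&\le C\|\varphi-\varphi'\|_\infty\sqrt{(K+t)/n},\qquad j=2,4,\label{inc1}\\
|T_2(\varphi)-T_2(\varphi')|&\le C\|\varphi-\varphi'\|_\infty\sqrt{t(K+t)}\,/\,n.\label{inc2}
\end{align}
The first bound is Lemma \ref{L4}(ii). For the second, write the difference as a sum of $22$ values of $\Lambda$. Each has $\varphi-\varphi'$ in slot 2 or slot 4, and has noise factors in two slots $i\ne j$. By homogeneity, replace $\varphi-\varphi'$ by a function of supremum norm one. Condition on all blocks except block $i$. By (\ref{multi}) and Lemma \ref{L4}(i), the term is a linear functional of $\xi_i$ with norm at most $C\|\xi_j\|_2$. Applying the first bound of Lemma \ref{L4}(ii) to $\xi_i$ and the second to $\xi_j$ proves (\ref{inc2}).

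{\it Chaining.} Let $\varepsilon=2^{-k}$. For $1\le i\le k$, link each member of $\F_{2^{-i}}$ to a nearest member of $\F_{2^{1-i}}$. Link each member of $\F_1$ to $0$. At level $i$ there are $e^{H(2^{-i})}$ links, each of length at most $C2^{-i}$. Use (\ref{inc1}) and (\ref{inc2}) on these links with $t=u+H(2^{-i})+i$. The total failure probability is at most $Ce^{-u}$. Put $J=\sum_{i=0}^k2^{-i}\sqrt{H(2^{-i})}$. Summing along the chains, and using Lemma \ref{L4}(ii) directly for $\xi_1$ and $\xi_3$, we obtain
\begin{align}
\Xi:=\max_{j\le4}\max_{\varphi\in\F_\varepsilon}\|\xi_j\|_2&\le C\big(\sqrt{K+u}+J\big)/\sqrt n,\label{ch1}\\
\max_{\varphi\in\F_\varepsilon}|T_2(\varphi)|&\le C\big\{\sqrt K(\sqrt u+J)+u+H(\varepsilon)\big\}/n.\label{ch2}
\end{align}
By (D), $J$ is at most $C$, $C\log(2/\delta)$ or $C\delta^{1-\rho/2}$, according as $\rho<2$, $\rho=2$ or $\rho>2$.

Suppose first that $\rho\ge\nu$. Then $\lambda\ge\max(2+\nu,\rho)$, so $K+J^2\le Cn\delta^2$, and (\ref{ch1}) gives $\Xi\le C\sqrt u\,\delta$. By (\ref{t1}) and (\ref{multi}), uniformly on $\F_\varepsilon$,
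\begin{equation}\label{t12}
|T_1|\le C(\sqrt T+\delta)\sqrt u\,\delta,\qquad |T_2|\le Cu\delta^2.
\end{equation}

Suppose next that $\rho<\nu$. Then $\lambda\ge2+\max(\rho,\nu/2)$, so $H(\varepsilon)+\sqrt K\le Cn\delta^2$. We also have $\sqrt KJ\le Cn\delta^2$. This is immediate for $\rho<2$. For $\rho\ge2$ it follows from $(\rho+\nu)/2-1<\lambda-2$, which holds because $\rho\le\lambda-2$ and $\nu<\lambda$. So (\ref{ch2}) gives the second bound in (\ref{t12}). The first follows, with probability at least $1-Ce^{-u}$, from (\ref{t1}), Lemma \ref{L4}(ii) at level $u+H(\varepsilon)$, and a union bound over $\F_\varepsilon$.

In both cases, (\ref{t0}), (\ref{t12}) and the inequality $2ab\le a^2+b^2$ prove (\ref{key}).

{\it The final fit.} Block 5 is independent of $\wt\varphi$. By Lemmas \ref{L2} and \ref{L4}, for almost every fixed $x$, each of the bounds
\begin{equation}\label{last}
\|\wt m-m_{\wt\varphi}\|\le C\sqrt u\,\tau_n,\qquad |\wt m(x)-m_{\wt\varphi}(x)|\le C\sqrt u\,\tau_n
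\end{equation}
holds with probability at least $1-Ce^{-u}$. The first of these and (\ref{mod}) give the bound on $\|\wt m-m\|$.

Under (E), concavity gives $\omega(C\sqrt u\,\delta)\le C'\sqrt u\,\Omega(\delta)$. The bound in expectation follows by integrating the tail bound and using $|\wt m-m|\le2L$. \done

\head{PROOF OF THEOREM \ref{T4}.} We use Assouad's lemma, Le Cam's method, Fano's inequality and the Varshamov--Gilbert bound; see Tsybakov (2009, Chapter 2). Step 2 adapts the mixture argument of Ingster (1987).

{\it Preliminaries.} Let $X$ be uniform on $[0,1]^d$. Define the slabs
\[
S_j=\{(j-1)/3\le z_1<j/3\},\quad j=1,2,3,\qquad S_2'=\{4/9\le z_1<5/9\}.
\]
We use grids of side $h$ with $1/h$ a multiple of 18. Fix a nonzero $C^\infty$ function $U$ with $0\le U\le1/8$ and compact support in $(0,1)^d$. Let $U_A$ be its copy, of the same height, on a cube $A$. Fix cubes $A'\subset S_1$ and $A''\subset S_3$.

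Put $\mathcal V(f)=\{E\Var(f(X)|Z)\}^{1/2}$. This is a seminorm, and it does not increase when $f$ is set to zero off a slab. For distinct grid cubes $A_j$,
\begin{equation}\label{bump}
\Big\|\sum_jc_jU_{A_j}\Big\|_\beta\le Ch^{-\beta}\max_j|c_j|,\qquad
\mathcal V\Big(\sum_jc_jU_{A_j}\Big)^2\ge c\,h^d\sum_jc_j^2 .
\end{equation}
The second bound follows by conditioning also on the grid cell of $V$, since $\mathcal V(U)>0$.

All our laws have the form $P[Q,a,\varphi^*]$ with $a$ bounded above and below, so (B) holds. Assumption (C) holds once $a$, $Qy$, $Q\varphi$ and $Q(y\varphi)$ have bounded H\"older norms. We have $r_\varphi=a/(a+Q\varphi/Q\varphi^*)$, and a bi-Lipschitz map changes a variance by at most a constant factor. Thus, for any $\varphi$ with values in $[b,B]$,
\begin{equation}\label{Dq}
D(\varphi)\asymp\mathcal V\Big(\frac{Q\varphi}{Q\varphi^*}\Big),\qquad
m_\varphi-m=q\Big\{\frac{Q(y\varphi)}{Q\varphi}-\frac{Q(y\varphi^*)}{Q\varphi^*}\Big\}.
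\end{equation}
To verify (E) we use $D\le1$ and two consequences of concavity:
\begin{equation}\label{conc}
\Omega(s)\ge\Omega(\delta)\min(1,s/\delta),\qquad \Omega(s)\ge\min(1,s).
\end{equation}
Finally, let $Q^{w,\zeta}$ be the kernel with mass $w(x)$ at $0$ and masses $(1-w(x))(1\pm\zeta(x))/2$ at $\pm1$.

\head{\it Step 1: the term $\tau_n^2$.} Let the $A_j$ be the grid cubes in $S_3$. For signs $\sigma_j=\pm1$, put $\zeta=U_{A'}+h^\beta\sum_j\sigma_jU_{A_j}$, and consider $P[Q^{0,\zeta},1/\varphi_0(1),\varphi_0]$. Here $m=\zeta$, each response is recorded with probability $1/2$, and (C) holds by (\ref{bump}). On $S_1$, the ratio $Q\varphi/Q\varphi^*$ is a constant plus $U_{A'}\{\varphi(1)-\varphi(-1)\}/\{2\varphi^*(1)\}$. Hence
\begin{equation}\label{odd}
|\varphi(1)-\varphi(-1)|\le CD(\varphi).
\end{equation}
We have $m_\varphi=m$ when $\varphi(1)=\varphi(-1)$. So (\ref{lip}) gives $\|m_\varphi-m\|\le CD(\varphi)$, and (E) holds. Flipping one sign changes $m$ by a squared distance of order $h^{2\beta+d}$. It changes the law of $\mathbb D_n$ by a relative entropy of at most $Cnh^{2\beta+d}$. Assouad's lemma with $h\asymp n^{-1/(2\beta+d)}$ gives $R_n\ge c\tau_n^2$.

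\head{\it Step 2: the second term in part (i).} Put $\delta=h^\beta$ and $t=\Omega(\delta)$. Fix a smooth function $w_0(z_1)\in[0,1/2]$ that vanishes off $S_2$ and equals $1/2$ on $S_2'$. Let
\begin{equation}\label{base}
\zeta=U_{A'}+tw_0/4,\qquad Q^0=Q^{w_0,\zeta}.
\end{equation}
For $i=0,1$, the function $a_i=1/Q^0\varphi_i$ depends on $z$ alone, because $\varphi_i$ is even. Both laws $P_i=P[Q^0,a_i,\varphi_i]$ have $p=1/2$, so they give one observation the same law $\bar P$. On $S_2'$,
\begin{equation}\label{sep}
P_i\{Y=0|X\}=\bar w_i:=\frac14+\frac{\varphi_i(0)}{2\{\varphi_i(0)+\varphi_i(1)\}},\qquad m_{P_i}=\frac t8(1-\bar w_i).
\end{equation}
By assumption, $\bar w_0\ne\bar w_1$.

Now let the $A_j$ be the grid cubes in $S_2'$, and put $f_\sigma=\delta\sum_j\sigma_jU_{A_j}$ for $\sigma_j=\pm1$. Obtain $P_{i,\sigma}$ from $P_i$ by adding $f_\sigma$ to $P\{Y=0|X\}$, keeping both $\pi$ and the law of $Y$ given $X$ and $Y\ne0$. On $S_2'$ the regression function becomes $t(1-\bar w_i-f_\sigma)/8$. For small $\delta$, regression functions with different values of $i$ are therefore at distance at least $ct$.

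We have $P_{i,\sigma}=P[Q^{w,\zeta},a_i,\varphi_i]$, where $w=w_0+G_i(\bar w_i+f_\sigma)-G_i(\bar w_i)$ and
\[
G_i(s)=\frac{s\,\pi(z,0)}{s\,\pi(z,0)+(1-s)\,\pi(z,1)},
\]
with $\pi$ evaluated on $S_2'$, where it does not depend on $z$. The map $G_i$ is smooth and bi-Lipschitz on $[0,1]$, so (C) holds.

To check (E), first let $\varphi(-1)=\varphi(1)$. Put $\gamma=\varphi(0)/\varphi(1)$ and $\gamma_i=\varphi_i(0)/\varphi_i(1)$. Then
\[
\frac{Q\varphi}{Q\varphi_i}=\frac{\varphi(1)}{\varphi_i(1)}\Big\{1+\frac{(\gamma-\gamma_i)\,w}{1-w+w\gamma_i}\Big\},\qquad
\frac{Q(y\varphi)}{Q\varphi}=\frac{\zeta(1-w)}{1-w+w\gamma}.
\]
On $S_2'$, the ratio $w/(1-w+w\gamma_i)$ is a bi-Lipschitz function of $f_\sigma$. So (\ref{bump}) and (\ref{Dq}) give $D(\varphi)\ge c\delta|\gamma-\gamma_i|$. Since $|\zeta|\le t$ wherever $w>0$,
\[
\|m_\varphi-m\|\le Ct|\gamma-\gamma_i|\le C't\min\{1,D(\varphi)/\delta\}\le C'\Omega(D(\varphi)).
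\]
For a general $\varphi$, the bound (\ref{odd}) still holds. By (\ref{lip}), replacing $\varphi(-1)$ by $\varphi(1)$ changes $m_\varphi$ and $D(\varphi)$ by at most $CD(\varphi)$. Now (E) follows from (\ref{conc}).

The law of one observation under $P_{i,\sigma}$ is affine in $f_\sigma$. Its density with respect to $\bar P$ is $1+\sum_j\sigma_ju_j$, where $u_j$ has mean zero, vanishes unless $X\in A_j$, and satisfies $|u_j|\le C\delta$. Let $\mathbb M_i$ be the law of $\mathbb D_n$ when $\sigma$ is uniform. With $\sigma'$ an independent copy of $\sigma$,
\[
1+\chi^2(\mathbb M_i,\bar P^n)=E\Big(1+\sum_j\sigma_j\sigma_j'\,\bar Pu_j^2\Big)^n\le\prod_j\cosh(n\bar Pu_j^2)\le\exp\{Cn^2h^{4\beta+d}\}.
\]
Take $h\asymp n^{-2/(4\beta+d)}$ with a small constant. Then $\mathbb M_0$ and $\mathbb M_1$ are within $1/2$ of each other in total variation, and Le Cam's method gives $R_n\ge ct^2$. Together with (\ref{conc}) and Step 1, this proves part (i).

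\head{\it Step 3: part (ii).} Put $\rho'=\rho\wedge\nu$ and $\lambda'=\max(2+\rho',\rho)$. By part (i), it suffices to construct a class of the kind considered there that satisfies (D) and has $R_n\ge c\,\Omega^2(n^{-1/\lambda'})$. For each large $n$, choose an even integer $N$ and a number $\delta$ as follows.
\begin{itemize}
\item[(I)] If $\rho\le2+\nu$, take a grid with $N\asymp n^{\rho'/(2+\rho')}$ cubes $A_j$ in $S_3$, and put $\delta=c_0\sqrt{N/n}$. Since $\rho'\le\nu$, we have $\delta\le Ch^\beta$.
\item[(II)] If $\rho>2+\nu$, put $N=2C_0n$ and $\delta=n^{-1/\rho}$.
\end{itemize}
The small constant $c_0$ and the large integer $C_0$ are fixed below. In both cases $\delta\asymp n^{-1/\lambda'}$ and $N\le C\delta^{-\rho}$.

Apply the Varshamov--Gilbert bound in length $N/2$, and append to each word its complement. This gives a set $\Sigma\subset\{0,1\}^N$ with $|\Sigma|\ge2^{N/16}$ in which each word has $N/2$ ones. For $\sigma\in\Sigma$ and $\sigma'\in\Sigma\cup\{0\}$ with $\sigma'\ne\sigma$,
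\begin{equation}\label{code}
\#\{j:\sigma_j=1,\ \sigma_j'=0\}\ge N/16.
\end{equation}
Choose distinct points $y_1,\dots,y_N\in(1-\delta,1)$, using disjoint sets for different $n$. For a labeling $\iota:\Sigma\to\{0,1\}$ chosen below, put
\[
\varphi_{n,\sigma}=1+\iota(\sigma)I_{\{0\}}+\delta\sum_j\sigma_jI_{\{y_j\}}.
\]
Let $\F$ consist of $\varphi_0=1$, $\varphi_1=1+I_{\{0\}}$, and the $\varphi_{n,\sigma}$ for all large $n$. Members with $\delta\le\varepsilon$ are within $\varepsilon$ of $\varphi_0$ or $\varphi_1$. The others come from at most $C\varepsilon^{-\lambda'}$ values of $n$, each with $N\le C\varepsilon^{-\rho}$. So (D) holds, whatever the labelings.

Put $t=\Omega(\delta)\ge\delta$. Obtain $Q$ from the kernel $Q^0$ in (\ref{base}) by moving mass $k_j(x)$ from $1$ to $y_j$. Here $k_j=U_{A_j}$ in case (I), and $k_j=\sigma_jU_{A''}/N$ in case (II). Let
\[
P_\sigma=P\big[Q,\ \{1+\iota(\sigma)w_0\}^{-1},\ \varphi_{n,\sigma}\big].
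\]
For every $\varphi\in\F$, the move adds to each of $Qy$, $Q\varphi$ and $Q(y\varphi)$ a function $\sum_jc_jk_j$ with $|c_j|\le2\delta$. Hence (C) holds.

Any $\varphi\in\F$ other than $\varphi_{n,\sigma}$ has $\varphi(y_j)=1+\delta\sigma'_j$, with $\sigma'$ as in (\ref{code}). On $S_3$,
\[
Q\varphi/Q\varphi_{n,\sigma}=1+\delta\sum_j(\sigma_j'-\sigma_j)k_j+O(\delta^2)
\]
uniformly. The sum has $\mathcal V\ge c$. In case (I) this follows from (\ref{bump}) and (\ref{code}). In case (II) the sum is $-U_{A''}$ times a number that is at least $1/16$. Thus $D(\varphi)\ge c\delta$ for large $n$. By (\ref{Dq}), $|m_\varphi-m|$ is zero on $S_1$, at most $Ct$ on $S_2$, and at most $C\delta\le Ct$ on $S_3$. So (E) follows from (\ref{conc}).

It remains to choose $\iota$. Let $\sigma$ be uniform on $\Sigma$, with posterior probabilities $p_\sigma$ given $\mathbb D_n$. Off $S_3$ we have $p=1/2$ and $Q=Q^0$, so observations there carry no information about $\sigma$. On $S_3$ the law of an observation involves neither $\iota$ nor $t$. The distribution of $(p_\sigma)$ is therefore free of $\iota$ and $\Omega$.

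We compare the law of one observation with a reference law that has $p=1/2$. In case (I), give the reference law the same $Q$; the relative entropy is at most $C\delta^2$. In case (II), give it $k_j=U_{A''}/(2N)$; the density ratio is at most 2, so the relative entropy is at most $\log2$. The mutual information $\mathcal I$ between $\sigma$ and $\mathbb D_n$ is thus at most $Cc_0^2N$ in case (I) and $N/C_0$ in case (II). For suitable $c_0$ and $C_0$, and large $n$, Fano's inequality gives
\[
E\sum_\sigma p_\sigma^2\le E\max_\sigma p_\sigma\le\frac{\mathcal I+\log2}{\log|\Sigma|}\le\frac14 .
\]
The best guess of $\iota(\sigma)$ is correct with probability $\frac12+\frac12E|\sum_\sigma(-1)^{\iota(\sigma)}p_\sigma|$. Averaged over independent fair labels, this is at most $\frac12+\frac12(E\sum_\sigma p_\sigma^2)^{1/2}\le\frac34$. Fix a labeling for which it is at most $3/4$. By (\ref{sep}), regression functions with different labels are at distance at least $ct$. Hence $R_n\ge ct^2$. \done

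\head{PROOF OF THEOREM \ref{T5}.} {\it Part (i).} Since $e^g\le1/\varrho_0$, we have $\kappa\le C$. So (\ref{ex1}) gives $s+\omega(s)\le Cs/\kappa$. Apply (\ref{exc}) and Corollary \ref{C1} with $s=c\kappa t$.

{\it Part (ii).} Put $v_n=\tau_n+\delta_n/\kappa$. By Theorem \ref{T3}, (\ref{ex1}) and (\ref{last}), for almost every $x$ and all $t>0$,
\[
P\{|\wt m(x)-m(x)|\ge t\}\le Ce^{-ct^2/v_n^2}+Ce^{-n^c}.
\]
The rule differs from the Bayes rule at $x$ only if $|\wt m(x)-m(x)|\ge|m(x)-1/2|$. Following Audibert and Tsybakov (2007), split the integral in (\ref{exc}) according to whether $|m-1/2|$ lies in $(0,v_n]$ or in $(2^{j-1}v_n,2^jv_n]$, $j\ge1$. Assumption (F) gives
\[
E\,\mathcal E(\wt m)\le Cv_n^{1+\alpha}\Big(1+\sum_{j\ge1}2^{j(1+\alpha)}e^{-c4^{j-1}}\Big)+Ce^{-n^c}\le C'v_n^{1+\alpha}.
\]
\done

\section*{Appendix}

\noindent PROOF OF (\ref{ex1}). Let $\varphi=e^{\gamma y}$ and $\varphi^*=e^{\gamma^*y}$. The derivative of $\psi_1/\psi_2$ in $\gamma$ is the variance of a law on $[-L,L]$. Hence $|m_\varphi-m|\le L^2|\gamma-\gamma^*|$.

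Let $f$ and $f'$ be the conditional densities of $Y$ at $(z,v)$ and $(z,v')$ with respect to a common measure. By the likelihood ratio ordering, $k(y,y')=f(y)f'(y')-f(y')f'(y)$ has constant sign on $\{y>y'\}$. Symmetrization gives
\begin{align*}
m(z,v)-m(z,v')&=\iint_{y>y'}(y-y')\,k(y,y'),\\
(q\times\psi_2)(z,v,v')&=e^{g(z)}\iint_{y>y'}\pi(z,y)\pi(z,y')\big\{e^{\gamma^*y+\gamma y'}-e^{\gamma^*y'+\gamma y}\big\}\,k(y,y').
\end{align*}
The term in braces is $(\gamma^*-\gamma)(y-y')$ times a factor of at least $e^{-2\Gamma L}$. Also $\pi\ge\varrho_0/(\varrho_0+B)$. Therefore
\[
|(q\times\psi_2)(z,v,v')|\ge c\,e^{g(z)}|\gamma-\gamma^*|\,|m(z,v)-m(z,v')|.
\]
By (\ref{cross}), $D(\varphi)\ge c\kappa|\gamma-\gamma^*|$, which proves (\ref{ex1}). \done

\head{PROOF OF (\ref{ex2}).} Fix $z$, and let $I$ be the interval supporting $\vartheta(X)$ given $Z=z$. Its length lies in $[1/M,M]$. Put
\[
R(t)=\int\varphi\pi e^{ty}\,dF_z\Big/\int\varphi^*\pi e^{ty}\,dF_z .
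\]
This is the mean of $\varphi/\varphi^*\in[b/B,B/b]$ under an exponentially tilted law on $[-L,L]$. Its derivatives are joint cumulants of bounded variables, so $|R^{(k)}|\le C_k$. Direct calculation gives
\[
r_\varphi=\frac{e^g}{e^g+R(\vartheta)},\qquad m_\varphi-m=q\,\frac{R'(\vartheta)}{R(\vartheta)}.
\]
Let $D_z^2=\Var(r_\varphi(X)|Z=z)$. Since $e^{-M}\le e^g\le1/\varrho_0$, the first identity gives $\|R-\bar R\|_{L_2(I)}\le CD_z$, where $\bar R$ is the average of $R$ over $I$. For $k\ge2$, the interpolation inequality in $L_2(I)$ states that
\[
\|f'\|_{L_2(I)}\le C_k\|f\|_{L_2(I)}^{1-1/k}\,\|f\|_{W^{k,2}(I)}^{1/k};
\]
see Adams and Fournier (2003, Theorem 5.2). Applied to $f=R-\bar R$, it gives $E[(m_\varphi-m)^2(X)|Z=z]\le C_kD_z^{2(1-1/k)}$. By Jensen's inequality, $\|m_\varphi-m\|\le C_kD(\varphi)^{1-1/k}$. Since $k$ is arbitrary and $D\le1$, this proves (\ref{ex2}). \done

\section*{References}
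\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Adams, R.A. and Fournier, J.J.F. (2003). {\it Sobolev Spaces}, 2nd ed. Academic Press.

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. {\it IEEE Trans. Inform. Theory} {\bf 66} 6297--6302.

Aliprantis, C.D. and Border, K.C. (2006). {\it Infinite Dimensional Analysis}, 3rd ed. Springer.

Audibert, J.-Y. and Tsybakov, A.B. (2007). Fast learning rates for plug-in classifiers. {\it Ann. Statist.} {\bf 35} 608--633.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A} {\bf 50} 381--393.

Breunig, C. and Chen, X. (2020). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. arXiv:2006.09587.

Breunig, C. and Haan, P. (2021). Nonparametric regression with selectively missing covariates. {\it J. Econometrics} {\bf 223} 28--52.

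Breunig, C., Mammen, E. and Simoni, A. (2018). Nonparametric estimation in case of endogenous selection. {\it J. Econometrics} {\bf 202} 268--285.

B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Canonne, C.L., Diakonikolas, I., Kane, D.M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. {\it Proc. 50th ACM Symposium on Theory of Computing}.

Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. {\it Econometrica} {\bf 80} 277--321.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic Theory of Pattern Recognition}. Springer.

Devroye, L. and Krzy\.zak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. {\it J. Statist. Plann. Inference} {\bf 23} 71--82.

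d'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. {\it J. Econometrics} {\bf 154} 1--15.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} {\bf 19} 633--667.

Ingster, Yu.I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. {\it Theory Probab. Appl.} {\bf 31} 333--337.

Kim, J.K. and Yu, C.L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. {\it J. Amer. Statist. Assoc.} {\bf 106} 157--165.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. {\it J. R. Stat. Soc. B} {\bf 85} 913--935.

Mojirsheibani, M. (2025). Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

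Mojirsheibani, M., Pouliot, W. and Shakhbandaryan, A. (2022). On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. {\it Biometrika} {\bf 103} 175--187.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist.} {\bf 10} 1040--1053.

Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

Uehara, M. and Kim, J.K. (2018). Semiparametric response model with nonignorable nonresponse. arXiv:1810.12519.

\endgroup
\end{document}
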